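# AN ELEMENTARY CONVERGENCE PROOF FOR AN ALGORITHM FOR THE SIMPLIFIED DESIGN CENTERING, TOLERANCING AND TUNING PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem $P:\min\{f(x)\mid \max_{\omega\in\Omega}\min_{\tau\in T}\zeta(x,\omega,\tau)\le 0\}$ is considered, with $f$ and $\zeta$ continuously differentiable and $\Omega$ and $T$ compact. Polak and Sangiovanni-Vincentelli proposed for it an outer approximations algorithm with a feasible directions subalgorithm. A short proof is given that the accumulation points of each algorithm are feasible for its problem and satisfy their optimality condition. It is also shown that a call of the subalgorithm ends in finitely many steps if it starts at a feasible point with a bounded feasible level set. The proof uses only compactness, ordinary calculus and the nearest point inequality for convex sets. The subalgorithm is taken with one test which the original discussion assumes but the printed steps omit. This test affects only runs for which the printed convergence theorem is false.

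## 1. Introduction

A circuit which can be trimmed after manufacture is acceptable if, for every deviation of its components within tolerance, some trimming brings it within specification. Bandler et al. [2] posed the choice of nominal values, tolerances and tuning ranges as an optimization problem. For a single specification, the acceptability requirement is a max-min inequality, and the function which defines it is in general neither differentiable nor convex.

In [1], Polak and Sangiovanni-Vincentelli gave an algorithm for this problem. A master algorithm, due to Gonzaga and Polak [3], replaces the set of deviations by finite subsets, and a feasible directions subalgorithm treats the resulting problems. The main result of [1] is the convergence of these two algorithms. It is stated in two theorems, both numbered 4.4. The analysis rests on generalized gradients, formulas for directional derivatives of max-min functions, Mifflin's theory of semismooth functions [4], a contraction estimate of Wolfe and Mifflin [5,6], and the convergence theory of [3]. A conceptual version of the subalgorithm is treated separately, by means of Lebourg's mean value theorem.

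Other algorithms for the design problem appear in [7,8], and the method of the subalgorithm was put in a general setting in [9]. The closest recent analysis of such a method is that of Kong and Lewis [10], extended to constraints in [11]. It dispenses with generalized gradients, but it assumes a form of semismoothness and keeps the contraction estimate. The line searches in [12,13] also assume forms of semismoothness. These papers treat other algorithms and broader classes of functions. To use their arguments here, one must first prove that the max-min constraint is semismooth.

We prove both theorems of [1], with the correction described in Remark 4.1, without any of this theory. Two observations make this possible. First, if the bisection in the subalgorithm did not stop, then a single smooth function $\zeta(\cdot,\omega,\tau)$ would be both positive and negative at the same points. Second, all the stationarity assertions follow from one limit statement in which the finite set of deviations may vary. It then remains only to see that the subalgorithm drives its tolerance to zero.

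The other ingredients are known. The separation argument in Lemma A.1.2 is the one used for bundle methods in [14, Chapter IX]. Lemma A.1.3 is the usual Armijo estimate, and the feasibility argument in Appendix 2 is the classical one for outer approximations [3,15,16]. Proposition 3.1 has relatives in [17,18] for smooth or Clarke regular constraints, a class which does not contain all minima of smooth functions. Everything we need is proved below.

In Section 2, we fix the problem and the notation. In Section 3, we prove the limit statement. In Section 4, we state the algorithms and the convergence theorems, whose proofs occupy the two appendices.

## 2. Formulation of the Problem

Let $x\in\mathbb R^n$ be the design, $\omega\in\Omega$ the deviation and $\tau\in T$ the trimming. The following assumption, slightly weaker than that of [1], is in force throughout.

**Assumption 2.1.** $\Omega$ and $T$ are nonempty compact subsets of Euclidean spaces, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, and $\zeta$ and $\nabla_x\zeta$ are continuous on $\mathbb R^n\times\Omega\times T$. □

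For a compact set $A\subset\Omega$, let

$$\chi(x,\omega)\triangleq\min_{\tau\in T}\zeta(x,\omega,\tau),\qquad \psi_A(x)\triangleq\max_{\omega\in A}\chi(x,\omega),\tag{2.1}$$

with $\psi_\emptyset\equiv-\infty$, and consider the problem

$$P_A:\ \min\{f(x)\mid\psi_A(x)\le0\}.\tag{2.2}$$

The design problem is $P=P_\Omega$, and we write $\psi=\psi_\Omega$.

A pair $(\omega,\tau)\in A\times T$ is *active* for $A$ at $y$ if

$$\zeta(y,\omega,\tau)=\chi(y,\omega)=\psi_A(y).\tag{2.3}$$

Let $G_A(y)$ be the set of the gradients $\nabla_x\zeta(y,\omega,\tau)$ of these pairs, and let $B(x,\varepsilon)$ denote a closed ball. For $\varepsilon\ge0$ and a closed set $D\ni x$, define

$$M_A^\varepsilon(x,D)\triangleq\begin{cases}\{\nabla f(x)\}&\text{if }\psi_A(x)<-\varepsilon,\\[2pt] \operatorname{co}\Big(\{\nabla f(x)\}\cup\bigcup_{y\in D\cap B(x,\varepsilon)}G_A(y)\Big)&\text{otherwise,}\end{cases}\tag{2.4}$$

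and

$$M_A^\varepsilon(x)\triangleq M_A^\varepsilon(x,\mathbb R^n),\qquad \theta_A^\varepsilon(x)\triangleq\min\{\|g\|^2\mid g\in M_A^\varepsilon(x)\}.\tag{2.5}$$

These sets are nested:

$$M_A^\varepsilon(x,D)\subset M_A^\eta(x)\quad\text{for }\varepsilon\le\eta.\tag{2.6}$$

**Definition 2.1.** A point $x$ is *stationary* for $P_A$ if $\psi_A(x)\le0$ and $0\in M_A^0(x)$. □

This is the optimality condition of [1], given there by (3.40) for $P$ and by (4.36) for finite $A$.

## 3. Continuity and the Optimality Condition

Since $T$ and $A$ are compact, $\chi$ and $\psi_A$ are continuous. If $L$ bounds $\|\nabla_x\zeta\|$ on $X\times\Omega\times T$, where $X$ is a ball, then the mean value theorem gives, for $x,y\in X$ and all $\omega$ and $A$,

$$\chi(y,\omega)\le\chi(x,\omega)+L\|y-x\|,\qquad\psi_A(y)\le\psi_A(x)+L\|y-x\|.\tag{3.1}$$

Condition (2.3) is closed in $(y,\omega,\tau)$, so the sets (2.4) are compact. A nonempty compact convex set $M$ has a point of least norm, $\operatorname{Nr}M$, and $h=-\operatorname{Nr}M$ satisfies the nearest point inequality

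$$\langle g,h\rangle\le-\|h\|^2\quad\text{for all }g\in M.\tag{3.2}$$

The next result serves for both the subalgorithm and the master algorithm.

**Proposition 3.1.** Let $A_k\subset A\subset\Omega$ be compact sets. Suppose that $x_k\to\hat x$, $\varepsilon_k\to0$, $\theta_{A_k}^{\varepsilon_k}(x_k)\le\varepsilon_k$ and $\psi_A(\hat x)\le0$. Then $\hat x$ is stationary for $P_A$.

*Proof.* Suppose that $h\triangleq-\operatorname{Nr}M_A^0(\hat x)\ne0$. The set $M_{A_k}^{\varepsilon_k}(x_k)$ contains a point of norm at most $\sqrt{\varepsilon_k}$. Hence one of the gradients which generate it, say $g_k$, satisfies

$$\langle g_k,h\rangle\ge-\sqrt{\varepsilon_k}\,\|h\|.\tag{3.3}$$

For large $k$ this gradient is not $\nabla f(x_k)$, because $\langle\nabla f(\hat x),h\rangle\le-\|h\|^2$ by (3.2). Thus $\psi_{A_k}(x_k)\ge-\varepsilon_k$ and $g_k=\nabla_x\zeta(y_k,\omega_k,\tau_k)$, where $y_k\in B(x_k,\varepsilon_k)$ and $(\omega_k,\tau_k)$ is active for $A_k$ at $y_k$. By (3.1),

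$$\zeta(y_k,\omega_k,\tau_k)=\chi(y_k,\omega_k)=\psi_{A_k}(y_k)\ge-(1+L)\varepsilon_k.$$

Along a subsequence, $(\omega_k,\tau_k)\to(\omega,\tau)\in A\times T$, and therefore

$$\zeta(\hat x,\omega,\tau)=\chi(\hat x,\omega)\ge0\ge\psi_A(\hat x)\ge\chi(\hat x,\omega).$$

Equality holds throughout, so $g\triangleq\nabla_x\zeta(\hat x,\omega,\tau)$ belongs to $M_A^0(\hat x)$. But (3.3) gives $\langle g,h\rangle\ge0$, which contradicts (3.2). □

## 4. The Algorithms

We begin with $P_A$ for a finite set $A$. The subalgorithm of [1] evaluates

$$d_A(y;h)\triangleq\max_{\omega\in A:\ \chi(y,\omega)=\psi_A(y)}\ \ \min_{\tau\in T:\ \zeta(y,\omega,\tau)=\chi(y,\omega)}\langle\nabla_x\zeta(y,\omega,\tau),h\rangle.\tag{4.1}$$

For nonempty $A$ the maximum and the minimum are attained, so that

$$d_A(y;h)=\langle v,h\rangle\quad\text{for some }v\in G_A(y).\tag{4.2}$$

We use no other property of $d_A$. In particular, we need not know that it is a directional derivative.

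**Algorithm 1: Feasible Directions Subalgorithm for $P_A$** (Algorithm 6 of [1]).

*Data:* A finite set $A\subset\Omega$ and $x_0$ with $\psi_A(x_0)\le0$.

*Parameters:* $\varepsilon_0>0$; $\alpha,\beta,\gamma\in(0,1)$.

*Step 0.* Set $j=0$.

*Step 1.* Set $x=x_j$, $\varepsilon=\varepsilon_0$, $D=\{x\}$.

*Step 2.* Compute $h=-\operatorname{Nr}M_A^\varepsilon(x,D)$.

*Step 3.* If $\|h\|^2\le\varepsilon$, replace $\varepsilon$ by $\varepsilon/2$ and go to Step 2. (We call this a *halving*.)

*Step 4.* Try $t=\beta,\beta^2,\dots$ until (a) or (b) holds.

- (a) $\psi_A(x+th)\le0$ and $f(x+th)-f(x)\le-\alpha t\|h\|^2$. In this case set $x_{j+1}=x+th$, increase $j$ by one and go to Step 1.
- (b) $\psi_A(x+th)>0$, $t\|h\|\le\varepsilon$ and $\psi_A(x)\ge-\varepsilon$. In this case set $\lambda=0$, $\rho=\mu=t$ and go to Step 5.

*Step 5.* If $d_A(x+\mu h;h)\ge-\gamma\|h\|^2$, add $x+\mu h$ to $D$ and go to Step 2. (We call this a *refinement*.)

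*Step 6.* Set $\rho=\mu$ if $\psi_A(x+\mu h)>0$, and $\lambda=\mu$ otherwise. Then set $\mu=(\lambda+\rho)/2$ and go to Step 5. □

**Remark 4.1.** We have read the misprints in [1] as its text and its Appendix 2 require. Thus the threshold in its Step 11 has a minus sign, the index sets in its Step 10 are taken at the tested point, and $\psi$ in its (4.41) and its Algorithm 5 means $\psi_i$.

There is one substantive difference. The condition $\psi_A(x)\ge-\varepsilon$ in (b) is assumed in [1] when the refinement is introduced, but it is missing from the printed steps. It matters only when it fails while the other two conditions in (b) hold. In that event the printed algorithm never leaves $x$, because $M_A^\varepsilon(x,D)=\{\nabla f(x)\}$ whatever is added to $D$. Moreover, $x$ is not stationary, since $\psi_A(x)<0$ and $\nabla f(x)=-h\ne0$. Hence *every run of the printed algorithm for which the conclusion in [1] is true is a run of Algorithm 1*. The following example shows that the event can occur. □

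**Example 4.1.** Let $n=1$, $f(x)=-x$, $\zeta=4x$, $A\neq\emptyset$, $x_0=-1/4$ and $\varepsilon_0=\beta=1/2$. The feasible level set is $[-1/4,0]$, so the assumptions of [1] hold. We have $\psi_A(x_0)=-1<-\varepsilon_0$ and $h=1$. The first trial gives $t\|h\|=\varepsilon_0$ and $\psi_A(x_0+th)=1>0$. The printed algorithm therefore repeats the same refinement forever at the nonstationary point $x_0$. □

The proof of the following theorem is given in Appendix 1.

**Theorem 4.1.** Suppose that Assumption 2.1 holds, and let $\{x_j\}$ be constructed by Algorithm 1. If the sequence is finite, its last element is stationary for $P_A$. If it is infinite, all its accumulation points are stationary for $P_A$. □

**Remark 4.2.** The proof also covers Theorem 4.3 of [1], on the conceptual subalgorithm. That algorithm uses $D=\mathbb R^n$ in Step 1, may begin Step 4 with $t=1$, and omits (b). The first two changes do not affect Appendix 1. The third has no effect on the run: by Lemma A.1.1 and (4.2), case (b) would yield $v\in M_A^\varepsilon(x)$ with $\langle v,h\rangle\ge-\gamma\|h\|^2$, contrary to (3.2). □

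We turn to the problem $P$.

**Algorithm 2: Master Algorithm** ([3]; Algorithm 7 of [1]).

*Data:* A finite set $\Omega_0\subset\Omega$.

*Parameters:* $\eta_0>0$ and numbers $a_i\ge0$ with $a_i\to0$. (In [1], $a_i=K(1+i)^{-1/2}$.)

*Step 0.* Set $i=0$.

*Step 1.* Find $z_i$ with $\psi_{\Omega_i}(z_i)\le\eta_i$ and $\theta_{\Omega_i}^{\eta_i}(z_i)\le\eta_i$.

*Step 2.* Find $\omega_i\in\Omega$ with $\chi(z_i,\omega_i)=\psi(z_i)$.

*Step 3.* Choose a finite set $\Omega_{i+1}\subset\Omega$ which contains every $\omega_j$, $j\le i$, with $\psi(z_j)>a_j-a_i$.

*Step 4.* Set $\eta_{i+1}=\eta_i/2$, increase $i$ by one and go to Step 1. □

As in [1], Step 1 is carried out by calling Algorithm 1 with $A=\Omega_i$ and with the following test placed after its Step 2.

*Exit test.* If $\varepsilon\le\eta_i$ and $\|h\|^2\le\eta_i$, return $z_i=x$.

For these calls we need part of Assumption 4.1 of [1].

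**Assumption 4.1.** Each call starts at a point $x_0$ with $\psi_{\Omega_i}(x_0)\le0$ for which the set $\{x\mid f(x)\le f(x_0),\ \psi_{\Omega_i}(x)\le0\}$ is bounded. □

The proof of the following theorem is given in Appendix 2.

**Theorem 4.2.** Suppose that Assumption 2.1 holds.

(i) However Step 1 of Algorithm 2 is carried out, every accumulation point $\hat z$ of an infinite sequence $\{z_i\}$ which it constructs satisfies $\psi(\hat z)\le0$ and $0\in M_\Omega^0(\hat z)$.

(ii) If Assumption 4.1 also holds, each call of Algorithm 1 returns, after finitely many steps, a point which meets the requirements of Step 1. □

## 5. Conclusion

The convergence theory of [1] needs no differential calculus for the max-min function. It is enough to follow active pairs to a limit and to differentiate $\zeta$ there. Like [1], we have treated a single specification and have assumed that the inner maxima and minima are computed exactly.

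## Appendix 1: Proof of Theorem 4.1

All the iterates are feasible for $P_A$, the values $f(x_j)$ decrease, and $\|h\|^2>\varepsilon$ in Steps 4–6. We need three lemmas, one for each inner loop.

**Lemma A.1.1.** The bisection in Steps 5 and 6 terminates.

*Proof.* Otherwise the successive end points $\lambda_m$ and $\rho_m$ converge to a common limit $\hat\mu$. Put $y_m=x+\rho_mh$ and $y=x+\hat\mu h$. Since $\psi_A(x+\lambda_mh)\le0<\psi_A(y_m)$, we have $\psi_A(y)=0$, and hence $\rho_m>\hat\mu$.

Each $y_m$ has failed the test in Step 5. By (4.2), some pair $(\omega_m,\tau_m)$, active at $y_m$, satisfies $\langle\nabla_x\zeta(y_m,\omega_m,\tau_m),h\rangle<-\gamma\|h\|^2$. Since $A$ is finite and $T$ is compact, we may pass to a subsequence on which $\omega_m=\omega$ is constant and $\tau_m\to\tau$. In the limit,

$$\zeta(y,\omega,\tau)=\psi_A(y)=0,\qquad\langle\nabla_x\zeta(y,\omega,\tau),h\rangle\le-\gamma\|h\|^2<0.\tag{A.1.1}$$

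Since $y_m=y+(\rho_m-\hat\mu)h$, it follows that $\zeta(y_m,\omega,\tau)<0$ for large $m$. But

$$\zeta(y_m,\omega,\tau)\ge\chi(y_m,\omega)=\psi_A(y_m)>0.\qquad□$$

**Lemma A.1.2.** For fixed $j$ and $\varepsilon$, there are only finitely many refinements.

*Proof.* Let $h_r$ be the direction used in the $r$-th refinement, and let $y_r\in B(x,\varepsilon)$ be the point added. By (4.2), some $v_r\in G_A(y_r)$ satisfies $\langle v_r,h_r\rangle\ge-\gamma\|h_r\|^2$. Since $\psi_A(x)\ge-\varepsilon$, each $v_q$ with $q<r$ belongs to the set from which $h_r$ was computed. Thus (3.2) gives $\langle v_r-v_q,h_r\rangle\ge(1-\gamma)\|h_r\|^2$, and so

$$\|v_r-v_q\|\ge(1-\gamma)\sqrt\varepsilon.\tag{A.1.2}$$

The $v_r$ lie in a bounded subset of $\mathbb R^n$, so they are finite in number. □

**Lemma A.1.3.** Given a bounded set $X$ and $\delta>0$, there is a $\bar t>0$ such that Step 4, whenever it is entered with $x\in X$ and $\varepsilon\ge\delta$, terminates with $t\ge\beta\bar t$.

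*Proof.* Take a closed ball containing all points within $\delta$ of $X$, and let $L\ge1$ bound $\|\nabla f\|$ and $\|\nabla_x\zeta\|$ there. Then $\sqrt\delta<\|h\|\le\|\nabla f(x)\|\le L$. Choose $\bar t\in(0,1]$ so that $L^2\bar t\le\delta$ and so that $\nabla f$ differs by at most $(1-\alpha)\sqrt\delta$ at any two points of the ball which are within $L\bar t$ of each other.

Let $0<t\le\bar t$. Then $t\|h\|\le\varepsilon$, and (3.1) gives $\psi_A(x+th)\le\psi_A(x)+\varepsilon$. By the mean value theorem and (3.2),

$$f(x+th)-f(x)\le t\big(-\|h\|^2+(1-\alpha)\sqrt\delta\,\|h\|\big)\le-\alpha t\|h\|^2.\tag{A.1.3}$$

Hence (a) holds if $\psi_A(x+th)\le0$, and (b) holds otherwise. The search therefore ends no later than the first trial with $t\le\bar t$, and that trial has $t\ge\beta\bar t$. □

*Proof of Theorem 4.1.* Let $\hat x$ be the last element of $\{x_j\}$ or, if the sequence is infinite, an accumulation point. We claim that

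$$\text{halvings occur at a sequence of pairs }(x,\varepsilon)\text{ which converges to }(\hat x,0).\tag{A.1.4}$$

Suppose that $\hat x$ is the last element. By Lemmas A.1.1 and A.1.3, the algorithm returns to Step 2 infinitely often with $x=\hat x$. By Lemma A.1.2, each value of $\varepsilon$ is eventually halved. This gives (A.1.4).

Suppose instead that $x_j\to\hat x$ for $j$ in an infinite set $J$. Let $\varepsilon(j)$ be the value of $\varepsilon$ at which $x_{j+1}$ is accepted. Given $\delta>0$, Lemma A.1.3 with $X=\{x_j\mid j\in J\}$ shows that

$$f(x_j)-f(x_{j+1})\ge\alpha\beta\bar t\delta\quad\text{whenever }j\in J\text{ and }\varepsilon(j)\ge\delta.\tag{A.1.5}$$

Since $f(x_j)$ decreases to $f(\hat x)$, this can happen only finitely often. Thus $\varepsilon(j)\to0$ on $J$. Whenever $\varepsilon(j)<\varepsilon_0$, a halving has occurred at $(x_j,2\varepsilon(j))$, so (A.1.4) holds again.

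At a halving, $\theta_A^\varepsilon(x)\le\|h\|^2\le\varepsilon$ by (2.6). Also $\psi_A(\hat x)\le0$ by continuity. Proposition 3.1, with $A_k=A$, now shows that $\hat x$ is stationary for $P_A$. □

## Appendix 2: Proof of Theorem 4.2

(i) Let $z_i\to\hat z$ for $i$ in an infinite set $I$, and suppose that $\psi(\hat z)>0$. For all large $j\in I$ we have $\psi(z_j)>a_j$, so Step 3 keeps $\omega_j$ in $\Omega_i$ for every $i>j$. For these $i$,

$$\chi(z_i,\omega_j)\le\psi_{\Omega_i}(z_i)\le\eta_i.\tag{A.2.1}$$

Letting $i\to\infty$ in $I$, we obtain $\chi(\hat z,\omega_j)\le0$. Hence, by (3.1),

$$\psi(z_j)=\chi(z_j,\omega_j)\le L\|z_j-\hat z\|.\tag{A.2.2}$$

Letting $j\to\infty$ in $I$ gives $\psi(\hat z)\le0$, a contradiction. Thus $\hat z$ is feasible. Proposition 3.1, applied along $I$ with $A=\Omega$, the sets $\Omega_i$ and the tolerances $\eta_i$, shows that $\hat z$ is stationary for $P$.

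(ii) Consider the run of Algorithm 1 without the exit test. By Assumption 4.1 its iterates are bounded, so they have a last element or an accumulation point. By (A.1.4), the run reaches a halving with $\|h\|^2\le\varepsilon\le\eta_i$. The exit test is therefore passed then, if not earlier. At the exit, $\psi_{\Omega_i}(z_i)\le0$, and (2.6) gives $\theta_{\Omega_i}^{\eta_i}(z_i)\le\|h\|^2\le\eta_i$. □
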